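# Learning Halfspaces without a Margin: Small Memory Forces Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptron-type algorithms learn a $\gamma$-margin halfspace in $\mathbb R^d$, even under Massart noise, while storing $O(1)$ vectors, but they use $\mathrm{poly}(1/\gamma)$ examples. Algorithms based on linear programming or rescaling use $\mathrm{poly}(d,\log(1/\gamma))$ examples, but they store a $d\times d$ matrix. We prove that no algorithm has both advantages. For every fixed $\delta>0$ and every $\gamma\le 2^{-d^5}$, a learner with $d^{3/2-\delta}\log(1/\gamma)$ bits of memory needs $d^{\Omega(\log d)}$ examples to beat random guessing, even without label noise. The bound is unconditional, and it allows unbounded computation and improper hypotheses. We prove the same bound for ill-conditioned Gaussian linear regression.

## 1 Introduction

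This paper concerns the memory needed to learn a halfspace from a stream of random examples. Write $\mathbb B^d$ for the unit ball of $\mathbb R^d$.

**Definition 1 (Margin halfspace model).** A distribution on $\mathbb B^d\times\{\pm1\}$ is an *$\eta$-Massart instance with margin $\gamma$* if some unit vector $w^\star$ satisfies $|w^\star\cdot x|\ge\gamma$ and $\Pr[y\ne\mathrm{sign}(w^\star\cdot x)\mid x]\le\eta$ almost surely. It is *noiseless* if $\eta=0$.

Two families of efficient learners are known. The first descends from the Perceptron [Ros58]. Its recent members, the Perspectron of Chandrasekaran, Kontonis, Stavropoulos and Tian [CKST25] and the algorithm of [DZ24], reach error $\eta+\epsilon$ from $\widetilde O((\gamma\epsilon)^{-2})$ examples by updating a single vector. The second family uses linear programming, cutting planes or rescaling [BEHW89, BFKV98, DGT19, DKT21]. It needs only $\mathrm{poly}(d,\log(1/\gamma),1/\epsilon)$ examples, so it handles general halfspaces, whose margin can be exponentially small. These methods store at least a $d\times d$ matrix.

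The authors of [CKST25] ask for a counterpart of their result whose sample complexity does not depend on the margin. One would like that counterpart to be as light as the Perspectron. We study this in the most permissive model of small-memory learning.

**Definition 2 (Streaming algorithm).** An algorithm with $S$ bits of memory has a state in $[2^S]$. At each step it receives a fresh example and moves to a new state by an arbitrary randomized rule, which may depend on the step. Its output, such as a hypothesis, is an arbitrary function of the final state.

An example or a weight vector takes $O(d\log(d/\gamma))$ bits at the relevant precision. Our question is therefore the following.

> *Can halfspaces be learned from $\mathrm{poly}(d,\log(1/\gamma))$ examples with only enough memory for a few vectors?*

### 1.1 Our results

**Halfspaces.** The answer is no, even with enough memory for $d^{0.49}$ vectors.

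**Theorem 1.** For every $\delta\in(0,\frac12)$ there is $c>0$ such that the following holds for all large $d$ and all $\gamma\le2^{-d^5}$. Every streaming learner with at most $d^{3/2-\delta}\log(1/\gamma)$ bits of memory and at most $d^{c\log d}$ examples has expected error at least $\frac12-2^{-d/3}$ on some noiseless instance with margin $\gamma$.

For $\gamma=2^{-\mathrm{poly}(d)}$, the bound is superpolynomial in the length of an example. A noiseless instance is an $\eta$-Massart instance for every $\eta$. Hence no choice of reweighting, loss, momentum or step sizes turns the Perspectron into a polynomial-sample learner for general halfspaces.

| Source | Memory, in units of $\log(1/\gamma)$ bits | Examples |
|---|---|---|
| Perceptron-type methods | $O(d)$ | $\mathrm{poly}(1/\gamma)$ suffice |
| Linear programming [BEHW89] | $O(d^2)$ | $O(d)$ suffice |
| **Theorem 1** | $d^{3/2-\delta}$ | $d^{\Omega(\log d)}$ are necessary |

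*Table 1: Learning noiseless halfspaces to constant error when $\gamma\le 2^{-d^5}$.*

**Linear regression.** For jointly Gaussian data, least squares attains twice the optimal mean squared error from $O(d)$ examples, however the data are conditioned. With small memory, even an exponentially large factor is out of reach.

**Theorem 2.** Let $\delta,c,d$ be as above and let $\kappa\ge2^{d^5}$. Consider a streaming algorithm with at most $d^{3/2-\delta}\log\kappa$ bits and $d^{c\log d}$ examples. There is a centered Gaussian distribution on $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, with covariance of condition number at most $\kappa$, on which its mean squared error exceeds $\kappa^{1/\log d}$ times the optimum with probability at least $1-2^{-d/3}$.

### 1.2 Technical overview

**Nested encryption.** Given a random matrix $A$, the *key*, we hide a *plaintext* $x'$ in the *ciphertext* $(z,Az+\lambda x')$. Here $z$ is a fresh Gaussian vector and $\lambda$ is tiny. We nest this map $\Theta(\log d)$ times and put the label in the innermost plaintext. Decryption is linear, so the label is a halfspace of the example. We show that every two layers slow a small-memory algorithm by a factor $K=d^{\Omega(1)}$.

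**From streams to queries.** Arrange the plaintexts at some depth as the columns of a matrix. An algorithm has two evident ways to use it. It can remember a few rows of the keys and thereby read a few *rows* of the matrix. It can also store a few combinations of ciphertexts for later decryption and thereby read a few *columns*. We prove that it can do nothing more: $K^j$ streaming steps can be simulated with $3r$ row and column queries at depth $2j$, where $r$ is roughly the number of vectors that fit in memory.

Concatenating $K$ such simulations gives $3Kr$ queries. The next layer reduces the number of row queries to $r$, because few rows of its key can be predicted (Section 3). The layer after that reduces the number of column queries to $r$, because the final state is short (Section 4). Both steps fail with probability far below $2^{-S}$ over the keys, so they hold for all starting states at once.

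**Stored examples.** The column reduction is the main difficulty, since the state can be any function of the ciphertexts, such as a hash. We cut the preimage of each state into pieces, each well spread inside an ellipsoid. The memory bound leaves each ellipsoid at most $r$ short column directions. A Fourier estimate then shows that the probability of a piece depends on the plaintext only through those directions and the predictable rows.

### 1.3 Related work

Memory-sample tradeoffs were raised in [SVW16]. Raz [Raz16] proved an exponential bound for parities, later extended in [GRT18]. These bounds rely on very large families of nearly orthogonal concepts, which halfspaces do not contain. Sharan, Sidford and Valiant [SSV19] showed that isotropic Gaussian regression to error $\epsilon$ needs $\Omega(d\log\log(1/\epsilon))$ examples with subquadratic memory. They conjectured that ill-conditioning forces a polynomial dependence on the condition number. Dagan, Kur and Shamir [DKS19] proved quadratic space bounds for linear prediction on short or worst-case streams. To our knowledge, no superpolynomial sample bound was known for halfspaces or Gaussian regression once the memory can hold the answer.

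Another line of work studies optimization with an oracle [MSSV22]. The closest result is Blanchard's [Bla24], which shows that memory-limited algorithms for convex feasibility need polynomially many separation queries in the inverse accuracy. Our recursion over nested phases follows his. His bound is quantitatively stronger, but his oracle reveals a level only to a vector that has passed the earlier levels. A random example contains every level, so we must prove that restriction rather than build it into the model. Algorithms whose cost is exponential in the number of scales appear in [KMSSVY22].

We also borrow several tools. Simulating an arbitrary state by stored linear combinations is an idea of [Raz16] over $\mathbb F_2$. Our decomposition is a continuous form of density restoration [GPW17], and Lemma 5 is a continuous form of the inner-product extractor [CG88]. High moments absorb a factor $2^S$, as in [GRT18].

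### 1.4 Limitations and open problems

We do not settle the conjecture of [SSV19]. Our memory exponent is $3/2$ rather than $2$, because several steps need $r^2\ll d$. Our sample bound is quasi-polynomial rather than $\mathrm{poly}(1/\gamma)$, because each layer multiplies the dimension by a constant. We also need an exponentially small margin, although we have not optimized the exponent $5$. Removing any of these restrictions would be interesting.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for orthogonal projection onto $V$. The matrix $(Z;C)$ has $Z$ stacked above $C$. Logarithms have base $2$, and distances between distributions are in total variation. *Negligible* means $O(2^{-d})$.

**Parameters.** Fix $\delta\in(0,\frac12)$, let $d$ be large, and let $\ell\ge d^4$. Set
$$m=\Big\lfloor\frac{\delta\log d}{200}\Big\rfloor-1,\qquad L=2m+2,\qquad D_*=\lfloor d/1001^L\rfloor,\qquad K=\lfloor d^{\delta/10}\rfloor,$$
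$$r=\lfloor d^{(1-\delta)/2}\rfloor,\quad n=3Kr,\quad N=n+2r,\quad \rho=2^{-\ell},\quad\lambda=\rho^6,\quad\Lambda=\rho^{8L}.$$
We assume $S\le d^{3/2-\delta}\ell\log d$. Since $D_*\ge d^{1-\delta/10}/2$,
$$8LN(r+1)\le D_*\qquad\text{and}\qquad S\le rD_*\ell.\tag{1}$$
We write $f\lesssim g$ for $f\le2^{O(d^3)}g$. **Every factor hidden by $\lesssim$ is $\rho^{-o(1)}$.**

**The hard distribution.** Let $s\in\{\rho^2,1\}$ and $D_i=1001^{L-i}D_*$. The keys $A_i\in\mathbb R^{D_i\times1000D_i}$, for $i\in[L]$, are independent standard Gaussian matrices, drawn once. To draw a sample $x_0$, take $x_L\sim N(0,s^2I_{D_*})$ and set
$$x_{i-1}=(z_i,\;A_iz_i+\lambda x_i),$$
where the $z_i$ are fresh standard Gaussian vectors. The covariance $\Sigma_i$ of $x_i$ depends only on $s$ and $A_{i+1},\dots,A_L$.

A key is *tame* if its operator norm is at most $d$. All keys are tame except with negligible probability. For tame $A$, the map $(z,u)\mapsto(z,Az+u)$ and its inverse have norm at most $d+1$. By induction,
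$$\rho^{14(L-i)+4}I\preceq\Sigma_i\preceq4d^2I.\tag{2}$$
Call $\Sigma$ *admissible* if $\Lambda^2I\preceq\lambda^2\Sigma$ and $\Sigma\preceq4d^2I$. With tame keys, $\Sigma_i$ is admissible for all $i\ge1$.

**Query programs.** A *program* is a randomized procedure with adaptive access to a matrix $M$ with $T\le 2^d$ columns. A *row query* $v$ returns $v^\top M$, and a *column query* $c$ returns $Mc$. The program has unlimited memory, but its output lies in $[2^S]$. We write $\mathcal P(\Sigma)$ for its output law when the columns are independent $N(0,\Sigma)$ vectors. By padding, we assume $T\ge N$.

**One layer.** When analyzing a layer, $D\ge D_*$ is its plaintext dimension, $k=1000D$, and $A\in\mathbb R^{D\times k}$ is its key. The ciphertext matrix is $M=(Z;AZ+X)$, where $Z$ is standard Gaussian and $X$ has independent $N(0,\lambda^2\Sigma)$ columns. We denote the covariance of a column of $M$ by $\mathrm{Enc}_A(\Sigma)$. For admissible $\Sigma$, we have $\|X\|_F\le\rho^5$ except with negligible probability.

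For blocks $Y=(Z;C)$ with at most $N$ columns, let $\Omega=\{\|Y\|_F\le d^4\}$. Let $\mu$ be Gaussian measure in $Z$ times Lebesgue measure in $C$, restricted to $\Omega$. It has density at most $1$ and mass $\lesssim1$. For tame $A$, such a block of ciphertexts lies outside $\Omega$ with probability at most $2^{-d^5}$.

**Lemma 1 (Moment bound).** Let $A\in\mathbb R^{D\times k}$ and $Z\in\mathbb R^{k\times b}$ be standard Gaussian, and let $q$ be a positive integer with $k\ge qb+2D$. For every $\Phi\ge0$ and every fixed $X$,
$$\mathbf E_A\big(\mathbf E_Z\Phi(Z,AZ+X)\big)^q\le\|\Phi\|_*^q,\qquad\text{where }\ \|\Phi\|_*^2:=\mathbf E_Z\Big(\int\Phi(Z,C)\,dC\Big)^2.$$

*Proof.* Expand the power using independent copies, and let $\bar Z=[Z_1,\dots,Z_q]$. Given $\bar Z$, the density of $A\bar Z$ is at most $\det(\bar Z^\top\bar Z)^{-D/2}$. By Cauchy–Schwarz, the moment is at most $\|\Phi\|_*^q\,(\mathbf E\det(\bar Z^\top\bar Z)^{-D})^{1/2}$. The determinant is a product of independent $\chi^2_\nu$ variables with $\nu\ge2D+1$, and $\mathbf E(\chi^2_\nu)^{-D}=\prod_{j=1}^D(\nu-2j)^{-1}\le1$. ∎

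## 3 Reducing row queries

We first show that, for bounding very unlikely events, a query is no stronger than a sample.

**Lemma 2 (Queries are dominated by samples).** For every program with at most $n$ queries, there is a randomized map from $n$ vectors to transcripts with the following property. For every $\Sigma\succ0$, the probability of any event for the true transcript is $\lesssim$ its probability when the map is applied to $n$ samples of $N(0,\Sigma)$.

*Proof.* In the true run, maintain orthonormal vectors $o_1,\dots,o_i\in\mathbb R^T$ spanning all column queries and row answers so far, and put $y_j=Mo_j$. The pairs $(o_j,y_j)$ determine all answers. Let $\nu$ be $N(0,\Sigma)$ conditioned on being orthogonal to the earlier row queries. Inductively, in any orthonormal basis of $\{o_1,\dots,o_i\}^\perp$, the remaining columns of $M$ are independent samples of $\nu$.

Redundant queries need no new pair. A new column query determines $o_{i+1}$, and $y_{i+1}\sim\nu$. For a new row query $v$, the vector $o_{i+1}$ is uniform in the complement and independent of $y_{i+1}$. Take coordinates in which $\nu$ is standard and $v$ reads the first coordinate. There $y_{i+1}$ has first coordinate $\chi_{T-i}$, and its other coordinates are standard Gaussian.

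The map keeps a pool of $n-i$ samples of $\nu$. For a column query, it takes one of them as $y_{i+1}$. For a row query $v$, it mixes the pool by an orthogonal matrix so that $v$ is positive on the first member and vanishes on the others. It takes $2\sqrt T$ times the first member as $y_{i+1}$, and draws $o_{i+1}$ uniformly. The remaining pool has the required law.

The two processes differ only at row queries. The density ratio of $N(0,1)$ to $N(0,4T)$ is at most $2\sqrt T$. The density $f$ of $\chi_{T-i}$ satisfies $f(t)e^{t^2/8T}=O(\min(1,t^{T-i-1}))$, so its ratio to the density of $2\sqrt T\chi_{n-i}$ is at most $T^{O(n)}$. The product of all the ratios is at most $T^{O(dn)}\lesssim1$. ∎

**Lemma 3 (Row reduction).** Let $t\in\{0,r\}$, and let $\mathcal P$ be a program on $\mathbb R^{k+D}$ with at most $n$ queries. For each $A$ there is a program $\mathcal P_A$ on $\mathbb R^D$ that makes at most $t$ fixed row queries and then at most $n$ column queries, with the following guarantee. For every admissible $\Sigma$, and all tame $A$ outside a set of probability $\rho^{(t+1)k/20}$, the distance between $\mathcal P_A(\Sigma)$ and $\mathcal P(\mathrm{Enc}_A(\Sigma))$ is negligible.

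*Proof.* For $v=(v_1,v_2)$, put $w(v)=v_1+A^\top v_2$, so that $v^\top M=w(v)^\top Z+v_2^\top X$. We will choose a subspace $V\subseteq\mathbb R^D$ depending only on $\mathcal P$ and $A$. Call $v$ *unsafe* if $\|w(v)\|<\rho\|P_{V^\perp}v_2\|$.

*The simulation.* The program $\mathcal P_A$ reads $P_VX$ and runs $\mathcal P$. By subtracting combinations of earlier queries, it may assume that the column queries are orthonormal and that the vectors $w(v)$ of the row queries are orthogonal. Condition on $X$ and on the history.

- For a column query $c$, the components of $Zc$ along the earlier vectors $w(v)$ are determined by the history and $Xc$. The other components are standard Gaussian. So $\mathcal P_A$ answers with the exact conditional law after querying $Xc$.
- For a row query $v$, the answer is already known on the earlier columns. On their complement it is Gaussian with mean $v_2^\top X$ and variance $\|w(v)\|^2$ per coordinate. The program $\mathcal P_A$ uses the mean $v_2^\top P_VX$ instead. Unless $v$ is unsafe, this changes the law by at most $\|X\|/\rho$.

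Let $U$ be the span of the row queries in the true run. It remains to choose $V$ so that $U$ contains an unsafe vector with negligible probability. At the cost of a $\lesssim$ factor, Lemma 2 lets us assume that $U$ is generated from a block $Y$ of $n$ ciphertexts. Let $U_1$ be the projection of $U$ to $\mathbb R^k$.

*Choosing $V$.* For each subspace $V$, fix a $\rho$-net $\mathcal N_V$ of the unit sphere of $V^\perp$, of size at most $(3/\rho)^D$. For $\xi\in\mathcal N_V$, let $f_{V,\xi}(Y)$ be the probability, given $Y$, that
$$\mathrm{dist}(A^\top\xi,\;U_1+A^\top V)\le2d\rho.\tag{3}$$
If $A$ is tame and $U$ contains an unsafe $v$, then (3) holds for the net point nearest to $P_{V^\perp}v_2/\|P_{V^\perp}v_2\|$.

Start with $V=\{0\}$. While some $\xi\in\mathcal N_V$ has $\int f_{V,\xi}\,d\mu>\rho^{k/2}$, add it to $V$. For fixed $V$ and $\xi$, the vector $A^\top\xi$ is standard Gaussian given $P_VA$. The subspace in (3) has dimension at most $n+t\le k/10$, so $\mathbf E[\int f_{V,\xi}\,d\mu\mid P_VA]\lesssim\rho^{0.9k}$. By Markov's inequality, a fixed sequence of $t+1$ net points passes all its tests with probability at most $\rho^{0.39k(t+1)}$. There are at most $\rho^{-2D(t+1)}$ sequences of length at most $t+1$. Hence $\dim V\le t$ except with probability $\rho^{k(t+1)/3}$.

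*Passing from $\mu$ to ciphertexts.* Fix a sequence of at most $t$ net points spanning $V$, and fix $\xi\in\mathcal N_V$. Let $V'=V+\mathbb R\xi$. Condition on $P_{V'}A$, which determines $f=f_{V,\xi}$, and suppose that $\int f\,d\mu\le\rho^{k/2}$.

Let $\pi=\mathbf E[(f\mathbf 1_\Omega)(Z;AZ+X)]$, a function of the remaining rows of $A$. By admissibility, $X$ contains independent $N(0,\Lambda^2)$ noise in each entry. The part of this noise in the rows $V'$ has density at most $\Lambda^{-n(t+1)}\le\rho^{-D}$. Let $\Phi$ be the integral of $f\mathbf 1_\Omega$ over those rows of $C$, so that $\|\Phi\|_*\lesssim\rho^{k/4}$. Apply Lemma 1 to the remaining rows with $q=t+1$, and use Jensen's inequality for the average over $X$. This gives $\mathbf E\,\pi^{t+1}\le\rho^{k(t+1)/5}$.

Thus $\pi\le\rho^{k/10}$ except with probability $\rho^{k(t+1)/10}$. Take a union bound over the sequences. For every remaining tame key, the probability of an unsafe vector is $\lesssim2^{-d^5}+(3/\rho)^D\rho^{k/10}$, which is negligible. ∎

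## 4 Reducing column queries

### 4.1 Spread distributions

A *cell* in $\mathbb R^{a\times b}$ is a set $\{Y:\|(Y-Y_0)G\|_F\le1\}$. We call the invertible matrix $G\in\mathbb R^{b\times b}$ its *shape*. A random matrix is *$\sigma$-spread* if its Frobenius norm is at most $2$ and every cell with $\|G^{-1}\|\le1$ has probability $\lesssim|\det G|^{-\sigma}$. By covering, changing the radius of a cell by a constant factor only affects the hidden factor. A matrix in $\mathbb R^{a\times b}$ with norm at most $2$ and density $\lesssim1$ is $\sigma$-spread for all $\sigma\le a$.

**Lemma 4 (Finding a spread piece).** Let $a,b\le d$, $\sigma=a-k/10>0$ and $\theta=\rho^{rk/20}$. Let $\nu$ be a measure on $\{Y\in\mathbb R^{a\times b}:\|Y\|_F\le d^4\}$ with density at most $1$ and mass at least $\theta$. There is a cell with $\|G^{-1}\|\le d^4$ and $|\det G|\lesssim\rho^{-r/2}$ such that $(Y-Y_0)G$ is $\sigma$-spread under $\nu$ conditioned on the cell. The mass of the cell has a positive lower bound independent of $\nu$.

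*Proof.* Among cells with $\|G^{-1}\|\le d^4$, choose one that maximizes $\nu(\text{cell})\,|\det G|^\sigma$ up to a factor $2$. The whole ball is such a cell, so the chosen value is $\gtrsim\theta$. By the density bound, it is $\lesssim|\det G|^{-k/10}$. This bounds both the determinant and the mass. A cell of shape $G'$ in the variable $(Y-Y_0)G$ is a cell of shape $GG'$ in $Y$. If $\|G'^{-1}\|\le1$, near-maximality bounds its conditional probability by $2|\det G'|^{-\sigma}$. ∎

**Lemma 5 (Two spread sources).** Let $Z_1\in\mathbb R^{k\times N}$ and $A_1^\top\in\mathbb R^{k\times D}$ be $0.9k$-spread. Let $\varphi$ be a random variable with $|\varphi|\le1$, and suppose that $(Z_1,\varphi)$ is independent of $A_1$. For every $\Xi\in\mathbb R^{D\times N}$,
$$\mathbf E_{A_1}\Big|\mathbf E_{Z_1,\varphi}\big[\varphi\,e^{-i\langle Z_1,A_1^\top\Xi\rangle}\big]\Big|\lesssim\det(I+\Xi^\top\Xi)^{-k/5}.$$

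*Proof.* Let $J=(I+\Xi^\top\Xi)^{1/2}$. The values of $A_1^\top$ for which $A_1^\top\Xi$ lies in a given unit ball are contained in a cell of radius $5$ and shape $(I+\Xi\Xi^\top)^{1/2}$. This shape has determinant $\det J$. So for a standard Gaussian matrix $\Gamma$, the density $f$ of $A_1^\top\Xi+\Gamma$ satisfies $f\lesssim(\det J)^{-0.9k}$. Put $e(\Theta)=\exp(\|\Theta J^{-1}\|_F^2/4)$. Since $\|A_1^\top\Xi J^{-1}\|_F\le2$, we also have $\int fe\lesssim1$.

Let $\alpha(\Theta)=\mathbf E[\varphi\exp(\|Z_1\|_F^2/2-i\langle Z_1,\Theta\rangle)]$. The inner expectation in the lemma equals $\mathbf E_\Gamma\,\alpha(A_1^\top\Xi+\Gamma)$, so the left side is at most $\int|\alpha|f$. With $Z_1'$ an independent copy of $Z_1$, Gaussian integration gives
$$\int|\alpha|^2/e\;\lesssim\;(\det J)^k\,\mathbf E\exp(-\|(Z_1-Z_1')J\|_F^2)\;\lesssim\;(\det J)^{0.1k}.$$
By Cauchy–Schwarz, $(\int|\alpha|f)^2\le\int|\alpha|^2/e\cdot\int f^2e\lesssim(\det J)^{-0.8k}$. ∎

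### 4.2 Short functions of ciphertexts

The next lemma is the core of the proof. In it, $k$ and $D$ need only satisfy the stated inequalities.

**Lemma 6 (A short output reads few rows and columns).** Suppose that $k+D\le d$, $\max(D,N(r+1))\le k/900$ and $S\le rk\ell/100$. Let $F:\mathbb R^{(k+D)\times N}\to[2^S]$. For each $A$ there is a procedure that makes at most $r$ row queries and $r$ column queries to $X\in\mathbb R^{D\times N}$, with the following guarantee. For almost every $X$ with $\|X\|_F\le\rho^5$, and all tame $A$ outside a set of probability $\rho^{rk/70}$, its output law is within negligible distance of the law of $F(Z;AZ+X)$.

*Proof.* Let $p=\lfloor k/10\rfloor$. We use the matrix $t$-integral
$$\int_{\mathbb R^{D\times N}}\det(I+\Xi^\top\Xi)^{-a}\,d\Xi=\pi^{DN/2}\prod_{j=0}^{N-1}\frac{\Gamma(a-(D+j)/2)}{\Gamma(a-j/2)},$$
valid for $2a>D+N-1$. Since $\|\Xi\|_F^2\le\det(I+\Xi^\top\Xi)$, it gives
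$$\int\det(I+\Xi^\top\Xi)^{-k/10}\,\|\Xi\|_F^p\,d\Xi\lesssim1.\tag{4}$$

**Step 1: pieces.** For each output value, apply Lemma 4 to $\mu$ restricted to its preimage. Remove the part inside the cell, and repeat until the remaining mass is below $\theta$. This gives finitely many disjoint *pieces* $E$, each with a center $Y_E$ and a shape $G$. The function $F$ is constant on each piece, and the pieces do not depend on $A$ or $X$.

Multiply each $G$ on the right by an orthogonal matrix to make its columns $g_j$ orthogonal. Then round its entries to multiples of $d^{-6}$. Rounding multiplies $G$ on the right by a matrix within $1/2$ of the identity. Afterwards,
$$\|G^{-1}\|\le2d^4,\qquad|\det G|\le\prod_j\max(1,\|g_j\|)\le\rho^{-r}.$$
The sum of $\max(1,\|g\|)^{-N-1}$ over all grid vectors $g$ is $d^{O(N)}$. Hence the number of shapes is $\lesssim\rho^{-r(N+1)}\le\rho^{-2rN}$. Let $W_G$ be the span of the left singular vectors of $G$ with singular value above $1/\rho$. The displayed bounds give $\dim W_G\le r$.

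Under $\mu$ conditioned on $E$, the matrix $(Z_1;C_1)=(Y-Y_E)G$ is $(D+0.9k)$-spread. The range of $C_1$ is covered by $\lesssim|\det G'|^D$ cells of any shape $G'$ with $\|G'^{-1}\|\le1$. Therefore $Z_1$ is $0.9k$-spread.

Define
$$u_E(X)=\Pr_Z[(Z;AZ+X)\in E],\qquad u_G=\sum_{E\text{ of shape }G}u_E.$$
The part of $\Omega$ not covered by pieces has $\mu$-mass at most $2^S\theta\le\rho^{rk/25}$. By Lemma 1 with $q=1$ and Markov's inequality, the ciphertext falls there with probability at most $\rho$, outside a set of keys of probability $\rho^{rk/60}$. So it suffices to sample a piece with probabilities close to $u_E(X)$.

**Step 2: choosing the rows.** Define the following functions of $\Xi$, which also depend on $A$:
$$\psi_E(\Xi)=\mathbf E\,e^{i\langle\Xi,C_1-AZ_1\rangle},\qquad\omega=\sum_E\mu(E)|\psi_E|,\qquad\omega'=\sum_G|\widehat u_G|.$$
Here the Fourier transform $\widehat u_G(\Xi)$ is the $\mu$-integral of $e^{i\langle\Xi,C-AZ\rangle}$ over the pieces of shape $G$. Call $A$ *good* if some $V\subseteq\mathbb R^D$ with $\dim V\le r$ satisfies
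$$\int(\sqrt\omega+\omega')(\Xi)\,\big(\rho\|P_{V^\perp}\Xi\|_F\big)^p\,d\Xi\le\rho^{-4rN}.\tag{5}$$

We claim that the tame keys that are not good have probability below $\theta$. Otherwise, apply Lemma 4 to their transposes. We obtain a distribution on keys that are not good, of the form $A^\top=A_0^\top+A_1^\top H^{-1}$. Here $A_1^\top$ is $0.9k$-spread, $\|H^{-1}\|\le d^4$ and $|\det H|\le\rho^{-r}$. Let $V$ be the span of the left singular vectors of $H$ with singular value above $1/\rho$, so that $\dim V\le r$.

Substitute $\Xi=H\Xi'$. The Jacobian is at most $\rho^{-rN}$, and $\rho\|P_{V^\perp}\Xi\|_F\le\|\Xi'\|_F$. Lemma 5 and Jensen's inequality give
$$\mathbf E\sqrt{\omega(\Xi)}\lesssim\det(I+\Xi'^\top\Xi')^{-k/10}.$$
Lemma 5 also applies to each $\widehat u_G$, since $Z/d^4$ has density $\lesssim1$ under the normalized measure $\mu$ and the indicator of the pieces can be put into $\varphi$. Summing over shapes gives $\mathbf E\,\omega'(\Xi)\lesssim\rho^{-2rN}\det(I+\Xi'^\top\Xi')^{-k/5}$. By (4), the left side of (5) has expectation $\lesssim\rho^{-3rN}$. So some key in the support is good, a contradiction.

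For each good key, fix a subspace $V$ satisfying (5). It does not depend on $X$.

**Step 3: high frequencies.** Let $\mathcal V$ be the space of $D\times N$ matrices with columns in $V^\perp$, and let $B$ be uniform on its Frobenius unit ball. Define averaging operators
$$(\mathcal Tu)(X)=\mathbf E\,u(X+\rho^2B),\qquad(\mathcal T_Gu)(X)=\mathbf E\,u(X+\rho^3BG^{-1}),$$
and smoothed functions
$$\tilde u_G=u_G-(I-\mathcal T)^pu_G,\qquad\tilde u_E=u_E-(I-\mathcal T_G)^pu_E.$$
The Fourier inversion bounds below hold almost everywhere. By Fubini's theorem, for almost every $X$ and almost every $A$, they hold at $X$ and almost everywhere on $X+\mathcal V$.

The Fourier multiplier of $I-\mathcal T$ has modulus at most $\rho^2\|P_{V^\perp}\Xi\|_F$. Hence (5) gives
$$\sum_G\|u_G-\tilde u_G\|_\infty\le\rho^{p-4rN}\le\rho.\tag{6}$$

For a piece $E$, write $Y_E=(Z_E;C_E)$. Then $u_E(X)$ equals $\mu(E)|\det G|^D$ times the density of $C_1-AZ_1$ at $(X-C_E+AZ_E)G$. Therefore
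$$|u_E(X)-\tilde u_E(X)|\le\mu(E)|\det G|^D\int|\psi_E(\Xi)|\big(\rho^3\|P_{V^\perp}\Xi\|_F\big)^p\,d\Xi.$$
The left side is zero unless some $(Z;C)\in E$ has $\|(X-C+AZ)G\|_F\le p\rho^3$. For tame $A$, this forces the same norm to be at most $5d$ throughout $E$. Consequently
$$\sum_E|u_E(X)-\tilde u_E(X)|\le\int\omega_X(\Xi)\big(\rho^3\|P_{V^\perp}\Xi\|_F\big)^p\,d\Xi,\tag{7}$$
where
$$\omega_X(\Xi)=\sum_E|\psi_E(\Xi)|\,|\det G|^D\int_E\mathbf 1\{\|(X-C+AZ)G\|_F\le5d\}\,d\mu.$$

To compare $\omega_X$ with $\omega$, fix $\Xi$ and let $V'$ be its column space. Condition on $P_{V'}A$, which determines every $\psi_E(\Xi)$. Use a prime for the rows in $V'^\perp$. Dropping the other rows from the indicator gives $\omega_X(\Xi)\le\mathbf E_Z\Phi(Z,A'Z+X')$, where
$$\Phi(Z,R)=\sum_E|\psi_E(\Xi)|\,|\det G|^D\int\mathbf 1_E(Z;C)\,\mathbf 1\{\|(R-C')G\|_F\le5d\}\,dC.$$
Integration over $R$ cancels all but $\dim V'\le N$ of the $D$ factors $|\det G|$. Since the pieces are disjoint subsets of $\Omega$ and $|\psi_E|\le1$, we get $\|\Phi\|_*\lesssim\rho^{-rN}\sqrt{\omega(\Xi)}$. Lemma 1 with $q=r+1$ gives
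$$\mathbf E\big[\omega_X(\Xi)^{r+1}\mid P_{V'}A\big]\le\big(\rho^{-2rN}\sqrt{\omega(\Xi)}\big)^{r+1}.\tag{8}$$

Now use the pointwise inequality
$$\omega_X\le\rho^{-p}\sqrt\omega+\omega_X^{r+1}\big(\rho^{-p}\sqrt\omega\big)^{-r},$$
where both terms are read as zero if $\omega=0$. By (5), the first term contributes at most $\rho^{p-4rN}\le\rho$ to (7).

For the second term, note that $A^\top/d^2$ is $0.9k$-spread when $A$ is conditioned on $\|A\|\le2d$. The rows outside $V'$ are independent of $P_{V'}A$ and have norm at most $d$ with probability at least $1/2$. So Lemma 5 gives
$$\mathbf E\big[\mathbf 1\{\|P_{V'}A\|\le d\}\sqrt{\omega(\Xi)}\big]\le2\,\mathbf E\big[\mathbf 1\{\|A\|\le2d\}\sqrt{\omega(\Xi)}\big]\lesssim\det(I+\Xi^\top\Xi)^{-k/10}.$$
Bound the weight in (7) by $\|\Xi\|_F^p$. By (8) and (4), the contribution of the second term has expectation $\lesssim\rho^{pr-2rN(r+1)}\le\rho^{rk/12}$ over tame keys. Outside a further set of keys of probability $\rho^{rk/20}$, we conclude that
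$$\sum_E|u_E(X)-\tilde u_E(X)|\le2\rho.\tag{9}$$

**Step 4: low frequencies.** The function $\tilde u_G$ is the convolution of $u_G$ along $\mathcal V$ with a kernel $g$ that does not depend on $G$. This kernel is the uniform density on the $\rho^2$-ball, convolved with a signed measure of norm at most $2^p$ supported on the $(p-1)\rho^2$-ball. It has two properties:

1. Translating $g$ by $\Delta\in\mathcal V$ changes it by $\lesssim\|\Delta\|_F/\rho^2$ in $L^1$.
2. Every translate of $|g|$ by at most $\rho^2$ is $\lesssim$ the uniform density on the $(p+1)\rho^2$-ball.

Since $\sum_Gu_G\le1$ everywhere, the first property gives
$$\sum_G|\tilde u_G(X)-\tilde u_G(P_VX)|\lesssim\rho^3.\tag{10}$$
The second property and (6) show that, for any probability densities $\nu_G$ on the $\rho^2$-ball of $\mathcal V$,
$$\sum_G\int u_G(X+\Delta)\,\nu_G(\Delta)\,d\Delta\lesssim1.\tag{11}$$

Let $X_G=P_VX+P_{V^\perp}XP_{W_G}$. Then $X-X_G\in\mathcal V$ and $\|(X-X_G)G\|_F\le\rho^4$. Apply the first property to the kernel of $\tilde u_E$, in the variable $\Delta G$ and at scale $\rho^3$. It bounds $|\tilde u_E(X)-\tilde u_E(X_G)|$ by the integral of $u_E(X+\Delta)$ against a nonnegative function of mass $\lesssim\rho$. This function is supported on the $\rho^2$-ball, and it is the same for all pieces of shape $G$. Summing over pieces and using (11) gives
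$$\sum_E|\tilde u_E(X)-\tilde u_E(X_G)|\lesssim\rho.\tag{12}$$

**Step 5: the procedure.** Read $P_VX$, and sample a shape $G$ with probability proportional to $\tilde u_G(P_VX)_+$. Then read $XP_{W_G}$, and sample a piece $E$ of shape $G$ with probability proportional to $\tilde u_E(X_G)_+$. If all weights in a choice vanish, choose arbitrarily. Output the value of $F$ on $E$.

By (6) and (10), the first weights are within $\lesssim\rho$ of $(u_G(X))_G$ in $\ell_1$. By (9) and (12), the second weights are within $\lesssim\rho$ of $(u_E(X))_E$. By Step 1, $1-\sum_Eu_E(X)$ is negligible. Normalizing at the two stages changes the error by at most a constant times the sum of these quantities. The excluded keys have total probability at most $\rho^{rk/70}$. ∎

### 4.3 One layer

**Lemma 7 (Column reduction).** Let $\mathcal P$ be a program on $\mathbb R^{k+D}$ that makes at most $r$ fixed row queries and then at most $n$ column queries. For each $A$ there is a program $\mathcal P_A$ on $\mathbb R^D$ with at most $3r$ queries and the following guarantee. For every admissible $\Sigma$, and all tame $A$ outside a set of probability $\rho^{rk/80}$, the distance between $\mathcal P_A(\Sigma)$ and $\mathcal P(\mathrm{Enc}_A(\Sigma))$ is negligible.

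*Proof.* As $v=(v_1,v_2)$ ranges over the fixed row queries, let $V_0$ be the span of the $v_2$ and let $R_0$ be the span of the $v_1+A^\top v_2$. Condition on $P_{V_0}A$, which determines $R_0$, and then on $AP_{R_0}$. The remaining block $\bar A:R_0^\perp\to V_0^\perp$ is standard Gaussian.

The program $\mathcal P_A$ reads $P_{V_0}X$, and samples $P_{R_0}Z$ and the coins of $\mathcal P$ itself. These data determine the row answers. Let $O\subseteq\mathbb R^T$ be the joint row space of $P_{V_0}X$ and $P_{R_0}Z$, so that $\dim O\le2r$. Choose $Q\in\mathbb R^{T\times N}$ with orthonormal columns that begin with a basis of $O$.

Given these data, the columns of $M$ in any orthonormal basis of $O^\perp$ are independent, identically distributed centered Gaussians, and are independent of $MP_O$. So the new component of each column query can be answered with an unused column of $MQ$, without changing the law of the transcript.

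The matrix $MQ$ is determined by the data above and $(\bar Z;\bar A\bar Z+\bar X)$, where $\bar Z=P_{R_0^\perp}ZQ$ and $\bar X=P_{V_0^\perp}XQ$. Thus the output of $\mathcal P$ has the law of $F(\bar Z;\bar A\bar Z+\bar X)$ for a function $F$ known to $\mathcal P_A$. The matrix $\bar Z$ is standard Gaussian, the pair $(F,\bar X)$ is independent of $(\bar A,\bar Z)$, and $\bar X$ has a density given $F$.

By (1), Lemma 6 applies with $k$ replaced by $\dim R_0^\perp\ge0.9k$. Each of its at most $2r$ queries to $\bar X$ costs one query to $X$. By Markov's inequality, outside a set of keys of probability $2^d\rho^{0.9rk/70}\le\rho^{rk/80}$, its guarantee fails for at most a $2^{-d}$ fraction of the pairs $(F,\bar X)$. ∎

## 5 The lower bounds

We now combine the two reductions.

**Theorem 3 (The innermost variance is hidden).** Consider a streaming algorithm with $S\le d^{3/2-\delta}\ell\log d$ bits that sees $K^m$ samples of $x_0$ and outputs a bit. Averaged over the keys, its acceptance probabilities for $s=\rho^2$ and $s=1$ differ by at most $2^{-d/2}$.

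*Proof.* For $0\le j\le m$, divide time into blocks of $K^j$ steps. For each block $I$ and starting state $a$, we construct a program $\mathcal P_{j,I,a}$ with at most $3r$ queries. It depends on $A_1,\dots,A_{2j}$, but not on the other keys or on $s$.

For $j=0$, the program reads one column and applies the transition rule. To pass from $j$ to $j+1$, run the programs of the $K$ sub-blocks on disjoint sets of columns, starting each from the output of the previous one. This uses at most $n=3Kr$ queries. Apply Lemma 3 with $t=r$ and key $A_{2j+1}$, and then Lemma 7 with key $A_{2j+2}$. The number of columns never exceeds $NK^m\le2^d$.

Fix $s$. In each application, the key is independent of both the input program and the plaintext covariance. There are at most $4K^m2^S$ applications, and by (1) each fails with probability at most $\rho^{12rD_*}\le\rho\,2^{-S}$. So, except with negligible probability, all keys are tame and all applications succeed.

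On that event, let $e_j$ be the largest distance between $\mathcal P_{j,I,a}(\Sigma_{2j})$ and the law of the true state after running block $I$ from $a$. Then $e_0=0$ and $e_{j+1}\le Ke_j+O(2^{-d})$. Hence the whole run is simulated with error $O(K^m2^{-d})$.

Apply Lemma 3 once more, with $t=0$ and key $A_{L-1}$. The resulting program makes only column queries, so its output is a randomized function of $n$ samples $(Z;A_LZ+X)$. This function does not depend on $A_L$ or $s$. Except with negligible probability, $\|X\|_F\le\rho^5$ and the least singular value of $Z$ is at least $\rho$. Given such $Z$, the matrix $A_LZ$ is Gaussian with covariance at least $\rho^2I$, so removing $X$ changes the law by at most $\rho^4$. What remains does not depend on $s$. ∎

Choose $c=c(\delta)>0$ so that $d^{c\log d}+1\le K^m$. Let $e$ be the coordinate vector of $\mathbb R^{D_0}$ in which the first coordinate of $x_L$ appears. That coordinate of $x_0$ equals $\lambda^L(x_L)_1$ plus a linear function of the $z_i$. The other coordinates determine the $z_i$ and are independent of $(x_L)_1$.

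*Proof of Theorem 1.* Set $\rho=\gamma^{1/(8L)}$. Then $\ell\ge d^4$ and $\log(1/\gamma)\le\ell\log d$. Given a learner, we build a tester. For each sample $x_0$, it draws a uniform sign $y$ and forms the example $(\bar x/d^3,y)$, where
$$\bar x=x_0+y\rho\lambda^Le,$$
padded with zeros to dimension $d$. It runs the learner, and accepts if the hypothesis is correct on one further example. The tester uses no extra memory, and its shift is equivalent to adding $y\rho$ to $(x_L)_1$.

If $s=1$, the shift changes the law of a sample by at most $\rho$. The tester therefore accepts with probability at most $\frac12+\rho$.

Suppose that $s=\rho^2$ and the keys are tame. Let $w_L$ be the first coordinate vector, and set $w_{i-1}=\lambda^{-1}(-A_i^\top w_i,\,w_i)$. Then $\|w_0\|\le\rho^{-7L}$ and $w_0\cdot\bar x=(x_L)_1+y\rho$. Except with negligible probability, $\|\bar x\|\le d^3$ and $y\,w_0\cdot\bar x\ge\rho/2$. Conditioned on this event, the examples form a noiseless instance with margin at least $\rho^{7L+1}/(2d^3)\ge\gamma$. The conditioning changes the law of the whole run by $O(K^m2^{-d})$.

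By Theorem 3, the learner's accuracy, averaged over these instances, is at most $\frac12+2^{-d/3}$. ∎

*Proof of Theorem 2.* Set $\rho=\kappa^{-1/(17L)}$. Then $\ell\ge d^4$, $\log\kappa\le\ell\log d$ and $\rho^{-1}\ge\kappa^{1/\log d}$. Take $y=e\cdot x_0$, and let $x$ consist of the other coordinates, padded with independent standard Gaussians. For tame keys, (2) bounds the condition number by $\kappa$. The optimal mean squared error is $\lambda^{2L}s^2$.

The tester runs the algorithm, and accepts if its prediction on a fresh sample is within $\rho\lambda^L$ of $y$. If $s=1$, it accepts with probability at most $\rho$. If $s=\rho^2$ and the mean squared error is at most $\rho^{-1}$ times the optimum, it accepts with probability at least $1-\rho$, by Markov's inequality. By Theorem 3, the algorithm achieves that error with probability at most $2^{-d/3}$, averaged over tame keys. ∎

## References

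- **[BEHW89]** A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- **[BFKV98]** A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- **[Bla24]** M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.
- **[CG88]** B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.
- **[CKST25]** G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.
- **[DGT19]** I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
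- **[DKS19]** Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- **[DKT21]** I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
- **[DZ24]** I. Diakonikolas, N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*, 2024.
- **[GPW17]** M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- **[GRT18]** S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
- **[KMSSVY22]** J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.
- **[MSSV22]** A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
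- **[Raz16]** R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
- **[Ros58]** F. Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. *Psychological Review*, 1958.
- **[SSV19]** V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- **[SVW16]** J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.
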